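# Structured matrices and square-root factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverses, products and pseudo-inverses of matrices close to Toeplitz remain close to Toeplitz, in the sense of displacement rank. We answer the corresponding question for exact factorizations $R=B^*B$, where $R$ is positive definite of order $n$ and $B$ is a complex $m\times n$ matrix. The least displacement rank of $B$ is given by a count of eigenvalues on arcs of the unit circle, with an error bounded by the displacement rank of $R$. Its largest value over all $R$ of displacement rank at most $\delta$ and condition number at most $\kappa$ is determined up to absolute constants, for all $2\le\delta\le n\le m$ and $\kappa\ge2$. With $L=\delta\log\kappa$, it is of order $\min\{n,L\log(2+n/L)\}$ for square factors, and $\min\{n,L\}$ for $m=2n$. For Toeplitz matrices, square factors and fixed $\kappa>1$, it lies between $\pi^{-2}\log\kappa\,\log n$ and $\pi^{-2}\log(16\kappa)\log n$, up to bounded terms.

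**AMS(MOS) subject classifications.** 15A23, 15B05, 15A42, 42C05, 65F30.

## 1. Introduction

In signal processing, a covariance matrix $R$ is often used through a factor $B$ such that $R=B^*B$. Multiplying white noise by $B^*$ synthesizes the signal, and when $B$ is square, multiplying the signal by $B^{-*}$ whitens it. If $R=A^*A$ is a Gram matrix, then $AB^{-1}$ is an orthonormal basis of the range of $A$. For a stationary signal observed over infinite time, spectral factorization provides a factor that is itself Toeplitz. In practice the record is finite, and $R$ is often only close to Toeplitz.

Closeness to Toeplitz is measured by the displacement rank of Kailath, Kung and Morf [10]. A matrix of order $n$ and displacement rank $\delta\ge1$ is stored in $O(\delta n)$ numbers and applied in $O(\delta n\log n)$ operations [11]. The theory rests on closure rules. Comon [4] gives them for inverses, products, Schur complements and Moore–Penrose inverses (see also [8]). These rules say nothing about square roots. Since a factor is defined only up to an isometry, one may ask whether this freedom can be used to keep the structure exactly.

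Several substitutes are known.

- The Schur algorithm computes the Cholesky factor in $O(\delta n^2)$ operations [11], but returns it as a full triangular array.
- A Toeplitz matrix has an exact Vandermonde factor [9], whose nodes, and hence displacement pattern, depend on the matrix.
- Circulant embedding [5] gives a Toeplitz matrix of condition number $\kappa$ an exact structured factor with $O(\kappa^{1/2}n^{5/4})$ rows [14].
- Rational approximation gives square factors of accuracy $\varepsilon$ and displacement rank $O(\delta\log(2\kappa)\log(2/\varepsilon))$ [2, 12], but these are not exact.
- For Hankel matrices, Ghadiri [6] computes differences $BB^*-CC^*$, and poses the removal of the second term as a conjecture.

To our knowledge, the least displacement rank of an exact factor has not been determined before, even for Toeplitz matrices.

We show that it is governed by a spectral obstruction. To $R$ is attached a matrix $U$ that is unitary for the inner product defined by $R$ and differs from the cyclic shift by a matrix of small rank. A structured factor with $m$ rows exists precisely when no arc of the circle contains many more eigenvalues of $U$ than $m$-th roots of unity. It follows that an approximate structured factor yields an exact one, at the price of more rows. It also follows that, in the worst case over displacement rank at most $\delta$ and condition number at most $\kappa$, the best factor has displacement rank of order

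$$
\Psi=\min\left\{n,\ \ \delta+L\,\frac{\log\!\big(2+\frac{n}{m-n+L}\big)}{\log(2m/n)}\right\},\qquad L=\delta\log\kappa, \tag{1.1}
$$

for all $2\le\delta\le n\le m$ and $\kappa\ge2$. Thus, for fixed $\delta$ and $\kappa$, exact square factors of displacement rank $O(\log n)$ always exist. The logarithm is unavoidable, even for a Toeplitz matrix whose spectral density takes two values. It disappears as soon as a fixed proportion of extra rows is allowed.

Section 2 fixes the notation. Section 3 establishes the spectral criterion and the passage from approximate to exact factors. Section 4 treats Toeplitz matrices. Section 5 proves (1.1), and applies it to orthonormal bases and rank-deficient matrices.

## 2. Definitions and first properties

Matrices are complex, $(^*)$ is the conjugate transpose, and logarithms are natural. The cyclic shift $Z_n$ maps $e_j$ to $e_{j+1}$, with indices $0,\dots,n-1$ taken modulo $n$.

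**Definition 2.1.** The *displacement rank* of an $m\times n$ matrix $A$ is
$$\delta\{A\}=\operatorname{rank}(Z_mA-AZ_n).$$

This is the operator $\Delta$ of [4]. Using the lower shift instead, with either $\Delta$ or $\nabla$, changes the rank by at most 2. A Toeplitz matrix has $\delta\le2$.

**Property 2.2.** Displacement rank is subadditive for sums and products. Moreover $\delta\{I\}=0$, $\delta\{A^*\}=\delta\{A\}$, and $\delta\{A^{-1}\}=\delta\{A\}$ for invertible $A$. If $A$ is square and $r$ is a rational function of degree at most $d$ without poles on its spectrum, then $\delta\{r(A)\}\le d\,\delta\{A\}$.

*Proof.* The rules for products and inverses are in [4]. The rule for adjoints follows from $Z_nA^*-A^*Z_m=Z_n(Z_mA-AZ_n)^*Z_m$. Finally, $r(A)$ is a product of at most $d$ matrices of the form $\alpha I+\beta A$ or $\alpha I+\beta(A-\lambda I)^{-1}$. ∎

**Definition 2.3.** For $R$ positive definite of order $n$ and $m\ge n$, let
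$$\rho_m\{R\}=\min\big\{\delta\{B\}:\ B\in\mathbb C^{m\times n},\ B^*B=R\big\}.$$

By Property 2.2,
$$\tfrac12\,\delta\{R\}\le\rho_m\{R\}\le n. \tag{2.1}$$

**Definition 2.4.** A *unitary shift* for $R$ is a matrix $U$ with $U^*RU=R$. Its *defect* is $\operatorname{rank}(U-Z_n)$.

Such a $U$ is a unitary operator on $\mathbb C^n$ equipped with the norm $(x^*Rx)^{1/2}$.

**Property 2.5.** Every positive definite $R$ has a unitary shift of defect at most $\delta\{R\}$. If $R$ is Toeplitz, it has one of defect at most 1.

*Proof.* The shift $Z_n$ preserves the norm of $R$ on the kernel of $Z_n^*RZ_n-R$, which has codimension $\delta\{R\}$. In the Toeplitz case it does so on the span of $e_0,\dots,e_{n-2}$. An isometry defined on a subspace extends to a unitary operator. ∎

**Definition 2.6.** For a unitary operator $U$ and an arc $I$ of the unit circle, let $N_U(I)$ be the number of eigenvalues of $U$ in $I$, with multiplicity. The *excess* of $U$ over $V$ is
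$$\mathcal D(U,V)=\max\Big\{0,\ \max_I\big(N_U(I)-N_V(I)\big)\Big\},$$
where $I$ ranges over closed arcs of length less than $2\pi$, single points included.

A closed arc of length $2\pi x$ contains at least $\lfloor mx\rfloor$ and at most $\lfloor mx\rfloor+1$ eigenvalues of $Z_m$.

An injective linear map $F$ between Hilbert spaces has *distortion* at most $\gamma$ if $c\|x\|\le\|Fx\|\le\gamma c\|x\|$ for some $c>0$ and all $x$.

## 3. Displacement of congruences and factors

A factorization is a congruence to the identity, and general congruences are no harder to treat.

**Theorem 3.1.** Let $R$ and $R'$ be positive definite of orders $n\le m$, with unitary shifts $U$ and $U'$ of defects $s$ and $s'$. The least displacement rank of a matrix $B$ such that $B^*R'B=R$ differs from $\mathcal D(U,U')$ by at most $s+s'$. In particular,
$$\big|\rho_m\{R\}-\mathcal D(U,Z_m)\big|\le s. \tag{3.1}$$

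Two lemmas are needed. The first allows distortion, which will be useful later.

**Lemma 3.2.** Let $U$ and $V$ be unitary operators on finite-dimensional Hilbert spaces. Let $F$ have distortion at most $\gamma$, and suppose $\operatorname{rank}(VF-FU)\le k$. For every closed arc $I$ of length less than $2\pi$,
$$N_U(I)\le k+N_V(I'),$$
where $I'$ is a closed arc with the same center and at most $\gamma$ times the length. If $\gamma=1$, then $I'=I$.

*Proof.* Let $I$ have center $\omega$ and half-length $\alpha<\pi$, and put $\tau=\tan(\alpha/2)$. A point $z$ of the circle lies in $I$ if and only if $|z-\omega|\le\tau|z+\omega|$.

Let $E$ be the intersection of $\ker(VF-FU)$ with the spectral subspace of $U$ for $I$. Then $\dim E\ge N_U(I)-k$. For $x\in E$ and $y=Fx$,
$$\|(V-\omega)y\|=\|F(U-\omega)x\|\le\gamma c\tau\|(U+\omega)x\|\le\gamma\tau\|(V+\omega)y\|.$$
The Hermitian form $\gamma^2\tau^2\|(V+\omega)y\|^2-\|(V-\omega)y\|^2$ is therefore nonnegative on $FE$, so it has at least $\dim E$ nonnegative eigenvalues. These correspond to the eigenvalues of $V$ in the arc of center $\omega$ and half-length $2\arctan(\gamma\tau)$. By concavity of $\arctan$, this half-length is at most $\gamma\alpha$. ∎

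For $m=n$, the next lemma is essentially known: see Thompson [16] for Hermitian matrices, and [7] for unitary ones. We prove the rectangular form in full.

**Lemma 3.3.** Let $U$ and $V$ be unitary operators on spaces of dimensions $n\le m$. The minimum of $\operatorname{rank}(VY-YU)$ over isometries $Y$ equals $\mathcal D(U,V)$.

*Proof.* Write $D=\mathcal D(U,V)$. Lemma 3.2 with $\gamma=1$ shows that the rank is at least $D$. The converse takes three steps.

A multiset of $p$ points on the circle is described by a *counting function*. This is a nondecreasing, right-continuous function $\nu:\mathbb R\to\mathbb Z$ with $\nu(\theta+2\pi)=\nu(\theta)+p$, whose jump at $\theta$ is the multiplicity of $e^{i\theta}$. Fix counting functions $\nu_U,\nu_V$ for the two spectra, and put $\xi=\nu_U-\nu_V$.

*Step 1: equalizing the dimensions.* For $\theta'\le\theta$, the interval $(\theta',\theta]$ consists of full turns and one shorter arc. Each full turn contributes $n-m\le0$ to the increment of $\xi$. Hence $\xi(\theta)-\xi(\theta')\le D$.

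The running minimum $\mu(\theta)=\min_{\theta'\le\theta}\xi(\theta')$ is therefore finite, and $0\le\xi-\mu\le D$. It is nonincreasing and right-continuous, and $\mu(\theta+2\pi)=\mu(\theta)+n-m$. Thus $-\mu$ is the counting function of some unitary $U''$ of order $m-n$. The operator $W=U\oplus U''$ has counting function $\nu_W=\nu_U-\mu$, and
$$0\le\nu_W-\nu_V\le D.$$

*Step 2: a change of rank one.* Suppose that a unitary $V_0$ of order $m$ has counting function $\nu$, and that $\nu'$ is a counting function with $0\le\nu'-\nu\le1$. We claim that $\nu'$ is the counting function of a unitary $V_0'$ with $\operatorname{rank}(V_0'-V_0)\le1$.

Split off the eigenvalues common to both multisets, with multiplicity, and leave that part of $V_0$ unchanged. If any points remain, they are simple and alternate around the circle. Map the circle to the real line by a Cayley transform whose pole avoids them. This gives strictly alternating reals $\alpha_1,\dots,\alpha_l$ (old) and $\beta_1,\dots,\beta_l$ (new). In the expansion
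$$\prod_j\frac{x-\beta_j}{x-\alpha_j}=1+\sum_j\frac{c_j}{x-\alpha_j},$$
alternation makes all the $c_j$ have the same sign $\sigma$. With $v_j=|c_j|^{1/2}$, the Hermitian matrix $\operatorname{diag}(\alpha_j)-\sigma vv^*$ has characteristic polynomial $\prod_j(x-\beta_j)$. The inverse Cayley transform preserves the rank of a difference, so the claim follows.

*Step 3: interpolation.* The functions $\nu_j=\min\{\nu_W,\nu_V+j\}$, $0\le j\le D$, are counting functions of $m$ points. They satisfy $\nu_0=\nu_V$, $\nu_D=\nu_W$ and $0\le\nu_{j+1}-\nu_j\le1$. Applying Step 2 $D$ times gives a unitary $V'$ with the spectrum of $W$ and with $\operatorname{rank}(V-V')\le D$.

Write $V'\Omega=\Omega W$ with $\Omega$ unitary, and let $Y$ be the restriction of $\Omega$ to the first summand. Then $VY-YU=(V-V')Y$ has rank at most $D$. ∎

*Proof of Theorem 3.1.* The solutions of $B^*R'B=R$ are exactly the isometries from the norm of $R$ to that of $R'$. The matrices $Z_mB-BZ_n$ and $U'B-BU$ differ by a matrix of rank at most $s+s'$. Apply Lemma 3.3. For (3.1), take $R'=I$ and $U'=Z_m$. ∎

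Choose $s\le\delta\{R\}$. Then (2.1) and (3.1) determine $\rho_m\{R\}$ within a factor 5 for every individual matrix:
$$\rho_m\{R\}\le\mathcal D(U,Z_m)+\delta\{R\}\le5\rho_m\{R\}.$$

If the identity is replaced by a suitable Toeplitz matrix, there is no obstruction. The next corollary is a counterpart, for any displacement rank, of the congruence between quasi-Toeplitz and Toeplitz matrices [13].

**Corollary 3.4.** Every positive definite $R$ can be written $R=B^*TB$, with $T$ positive definite Toeplitz, $B$ square, and $\delta\{B\}\le2\delta\{R\}+1$.

*Proof.* Let $U$ be a unitary shift of defect $s\le\delta\{R\}$. Since $Z_n$ has simple spectrum, the eigenvalues of $U$ have multiplicity at most $s+1$. Keep one copy of each, and move the others slightly counterclockwise to obtain distinct points $z_1,\dots,z_n$.

Let $V=(z_j^k)$ be their Vandermonde matrix, and let $T=V^*V$, which is Toeplitz. Then $U'=V^{-1}\operatorname{diag}(z_j)V$ is a unitary shift for $T$ of defect at most 1, and $\mathcal D(U,U')\le s$. Apply Theorem 3.1. ∎

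We now pass from approximate factors to exact ones.

**Theorem 3.5.** Let $R$ be positive definite of order $n$, with a unitary shift of defect $s$. Let $G$ be a $p\times n$ matrix such that $cR\preceq G^*G\preceq\gamma^2cR$ for some $c>0$ and $\gamma\ge1$. Then, for every $m\ge n$,
$$\rho_m\{R\}\le\delta\{G\}+2s+1+\max\{0,\lceil\gamma p-m\rceil\}. \tag{3.2}$$

*Proof.* Let $U$ be the unitary shift. The map $G$ has distortion at most $\gamma$ from the norm of $R$ to the Euclidean norm, and $\operatorname{rank}(Z_pG-GU)\le\delta\{G\}+s$. For an arc $I$ of length $2\pi x$, Lemma 3.2 gives
$$N_U(I)-N_{Z_m}(I)\le\delta\{G\}+s+\lfloor\gamma px\rfloor+1-\lfloor mx\rfloor.$$
Since $0\le x<1$, the difference of the two integer parts is at most the last term of (3.2). Conclude with (3.1). ∎

**Example 3.6.** Let $R$ have condition number at most $\kappa$, and take $G=I$. For every $m\ge\sqrt\kappa\,n$, we get $\rho_m\{R\}\le2\delta\{R\}+1$, and $\rho_m\{R\}\le3$ if $R$ is Toeplitz.

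Better choices of $G$ come from rational approximation of the square root, as in [2].

**Lemma 3.7.** Let $R$ be positive definite with condition number at most $\kappa$, where $\kappa>1$. The hypothesis of Theorem 3.5 holds for a square $G$ with either of the following sets of parameters.

(i) For any $0<\varepsilon\le1$: $\gamma=1+\varepsilon$ and
$$\delta\{G\}\le\delta\{R\}\left(\frac{\log(16\kappa)\log(12/\varepsilon)}{2\pi^2}+\frac12\right).$$

(ii) For any integer $d\ge0$: $\gamma=4\kappa^{1/(4d+2)}$ and $\delta\{G\}\le d\,\delta\{R\}$.

*Proof.* Scale $R$ so that its spectrum lies in $[1,\kappa]$, and take $G=r(R)$. By Property 2.2, it suffices to find a positive rational $r$ of suitable degree such that the largest and smallest values of $r(\lambda)/\sqrt\lambda$ on $[1,\kappa]$ have ratio at most $\gamma$.

(i) We use Zolotarev's theorem [1], with the estimate of [3, §3]. For $b>1$ and $k\ge1$, there is a real polynomial $P$ of degree $k$, with zeros in $[1,b]$, such that
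$$\max_{1\le x\le b}\left|\frac{P(x)}{P(-x)}\right|\le\zeta:=2\exp\left(-\frac{\pi^2k}{2\log(4b)}\right).$$
Take $b=\sqrt\kappa$ and $k=2d+1$, where $d\ge0$ is the least integer with
$$2d+1\ge\pi^{-2}\log(16\kappa)\log(12/\varepsilon).$$
Then $\zeta\le\varepsilon/6$. Separating even and odd parts gives
$$\frac{P(-x)+P(x)}{P(-x)-P(x)}=\frac{r(x^2)}{x},$$
with $r$ of degree at most $d$. On $[1,b]$ the left side lies between $(1-\zeta)/(1+\zeta)$ and its reciprocal. The ratio is thus at most $\big(\frac{1+\varepsilon/6}{1-\varepsilon/6}\big)^2\le1+\varepsilon$.

(ii) Put $h=\log\kappa/(2d+1)$ and
$$r(\lambda)=\prod_{j=1}^d\frac{\lambda+e^{(2j-1)h}}{\lambda+e^{2jh}}.$$
With $u=\log\lambda$ and $\psi(v)=\log(1+e^{-|v|})$,
$$\log\frac{r(\lambda)}{\sqrt\lambda}=\Big[\sum_{j=1}^{2d}(-1)^{j-1}\max(u,jh)-\frac u2\Big]+\sum_{j=1}^{2d}(-1)^{j-1}\psi(u-jh).$$
The bracket has slopes $-\frac12,+\frac12,\dots$ on consecutive intervals of length $h$, so its oscillation on $[0,\log\kappa]$ is $h/2$. The last sum alternates, and the moduli of its terms increase and then decrease, staying at most $\log2$. It therefore lies in $[-\log2,\log2]$. The total oscillation is at most $h/2+\log4$. ∎

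## 4. The case of Toeplitz matrices

Let $w$ be a weight on the circle, bounded above and below by positive constants. Identify $\mathbb C^n$ with the polynomials of degree less than $n$. The Toeplitz matrix $T_n(w)$ is defined by the norm $\int|f|^2w\,d\theta/2\pi$. Its spectrum lies between the bounds of $w$.

**Theorem 4.1.** Let $\kappa>1$.

(i) Every positive definite Toeplitz matrix $T$ of order $n$ and condition number at most $\kappa$ satisfies
$$\rho_n\{T\}\le\pi^{-2}\log(16\kappa)\log(12n)+5.$$

(ii) Let $w=\kappa^{-1/2}$ on the upper half-circle and $w=\kappa^{1/2}$ on the lower one. Then $T_n(w)$ has condition number at most $\kappa$, and
$$\rho_n\{T_n(w)\}\ge\pi^{-2}\log\kappa\,\log n-C_\kappa,$$
where $C_\kappa$ does not depend on $n$.

The lower bound comes from the phase of the *prediction-error filter*. This is the polynomial $a$ of degree less than $n$ that minimizes $\int|a|^2w$ subject to $a(0)=1$. It is characterized by orthogonality to $z,\dots,z^{n-1}$, and it has no zero in the closed unit disc [15, §1.7].

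Let $\arg a$ be the harmonic branch that vanishes at 0, and write $\varphi(\theta)=\arg a(e^{i\theta})$. The operator in the next lemma is the one underlying Szegő quadrature [9].

**Lemma 4.2.** The matrix $T_n(w)$ has a unitary shift $U$ such that $Ue_j=e_{j+1}$ for $j\le n-2$, and such that, for every arc $I=[\theta_1,\theta_2]$ of length less than $2\pi$,
$$N_U(I)\ge\frac{n(\theta_2-\theta_1)}{2\pi}+\frac{\varphi(\theta_1)-\varphi(\theta_2)}{\pi}-1.$$

*Proof.* The reversed polynomial $a^\#(z)=z^{n-1}\overline{a(1/\bar z)}$ is monic, is orthogonal to $1,\dots,z^{n-2}$, and has the same norm as $a$. Define $Uf=zf$ for $\deg f\le n-2$, and $Ua^\#=a$. By the two orthogonality relations, $U$ is unitary.

The operator $U$ is multiplication by $z$ modulo $za^\#-a$. Hence $e^{i\theta}$ is an eigenvalue whenever $n\theta-2\varphi(\theta)\in2\pi\mathbb Z$. The intermediate value theorem gives the bound. ∎

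We shall use the function
$$g_\beta(z)=\exp\Big(i\beta\log\frac{1+z}{1-z}\Big),\qquad\beta>0. \tag{4.1}$$
In the disc, $e^{-\pi\beta/2}\le|g_\beta|\le e^{\pi\beta/2}$, whereas $\arg g_\beta(x)=\beta\log\frac{1+x}{1-x}$ is unbounded on $(-1,1)$. This logarithmic phase at a jump, familiar from Fisher–Hartwig weights, is the source of the obstruction.

*Proof of Theorem 4.1.* (i) Apply Theorem 3.5 with $s\le1$ and $m=p=n$. Take $G$ from Lemma 3.7(i) with $\varepsilon=1/n$, and use $\delta\{T\}\le2$.

(ii) Put $\beta=\log\kappa/2\pi$ and $g=g_\beta$, so that $w=|g|^2$ almost everywhere on the circle. Constants below depend only on $\kappa$.

Write $1/g=\sum c_kz^k$. Since $|(1/g)'(z)|\le C/|1-z^2|$, Parseval's identity gives
$$\sum_kk^2|c_k|^2r^{2k-2}\le\frac{C^2}{1-r^4}.$$
Taking $r=1-1/(2K)$ yields $\sum_{K\le k<2K}|c_k|^2=O(1/K)$. Summing over dyadic blocks gives $\sum_{k\ge n}|c_k|^2=O(1/n)$.

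For a polynomial $f$ with $f(0)=1$, we have
$$\int|f|^2w\,\frac{d\theta}{2\pi}=1+\|fg-1\|_{H^2}^2.$$
Comparing the minimizer $a$ with the Taylor polynomial of $1/g$ of degree $n-1$, we obtain $\|ag-1\|_{H^2}^2\le C_1/n$. We may assume $n>4C_1$. For $|z|\le r:=1-4C_1/n$, it follows that
$$|a(z)g(z)-1|\le\Big(\frac{C_1}{n(1-|z|^2)}\Big)^{1/2}\le\frac12.$$
Hence $|\arg a+\arg g|\le\pi/6$ on this disc, and
$$\arg a(-r)-\arg a(r)\ge2\beta\log n-O(1).$$

By the maximum principle, the oscillation of $\varphi$ is at least as large. Choose $\theta_1$ where $\varphi$ is largest, and $\theta_2\in(\theta_1,\theta_1+2\pi)$ where it is smallest. Lemma 4.2 and (3.1) give
$$\rho_n\{T_n(w)\}\ge\frac{\varphi(\theta_1)-\varphi(\theta_2)}{\pi}-3\ge\frac{2\beta}{\pi}\log n-O(1).$$
Since $2\beta/\pi=\pi^{-2}\log\kappa$, the theorem is proved. ∎

**Example 4.3.** No other fixed displacement matrix on the output side removes the logarithm. Let $V$ be any $n\times n$ matrix. Suppose that $T_n(w)$ and $I$ have square factors $B$ and $Q$ such that $VB-BZ_n$ and $VQ-QZ_n$ have rank at most $k$. Since $Q$ is unitary, $Q^{-1}B$ is a factor of $T_n(w)$, and its displacement rank is at most $2k$. Hence $2k\ge\rho_n\{T_n(w)\}$.

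## 5. Displacement of factors in the worst case

Let $\rho^*=\rho^*(n,m,\delta,\kappa)$ be the maximum of $\rho_m\{R\}$ over positive definite $R$ of order $n$ with $\delta\{R\}\le\delta$ and condition number at most $\kappa$.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that, for all integers $2\le\delta\le n\le m$ and all $\kappa\ge2$,
$$c\,\Psi\le\rho^*\le C\,\Psi,$$
where $\Psi$ is given by (1.1).

The matrices used for the lower bound are covariances of independent autoregressive segments placed end to end.

**Lemma 5.2.** Let $1\le t\le n/2$ be an integer. Let $a$ be a polynomial of degree at most $n/(3t)$, with $a(0)=1$ and no zero in the closed disc. Suppose that $\max|a|/\min|a|\le\sqrt\kappa$ on the circle, and let $\varphi(\theta)=\arg a(e^{i\theta})$.

Then there is a positive definite $R$ of order $n$, with $\delta\{R\}\le2t$ and condition number at most $\kappa$, such that for $m\ge n$ and $\theta_1<\theta_2<\theta_1+2\pi$,
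$$\rho_m\{R\}\ge\frac t\pi\big(\varphi(\theta_1)-\varphi(\theta_2)\big)-\frac{(m-n)(\theta_2-\theta_1)}{2\pi}-3t. \tag{5.1}$$

*Proof.* Write $n=n_1+\dots+n_t$ with $n_j\ge\lfloor n/t\rfloor$. Since $n/t\ge2$, we have $\deg a\le n/(3t)\le n_j-1$. Put $w=|a|^{-2}$ and $R=\bigoplus_jT_{n_j}(w)$. Its condition number is at most $\kappa$. The matrix $Z_n^*RZ_n-R$ is supported on the $t$ rows and $t$ columns that end a block, so $\delta\{R\}\le2t$.

For $k\ge1$, the integral $\int a\bar z^kw$ is the conjugate of $\int z^k/a$, which vanishes. Hence $a$ is the prediction-error filter of every block. The direct sum $U$ of the shifts of Lemma 4.2 is a unitary shift for $R$ of defect at most $t$. Summing that lemma over the blocks,
$$N_U(I)\ge\frac{n(\theta_2-\theta_1)}{2\pi}+\frac t\pi\big(\varphi(\theta_1)-\varphi(\theta_2)\big)-t.$$
Subtract $N_{Z_m}(I)\le m(\theta_2-\theta_1)/2\pi+1$ and apply (3.1). ∎

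*Proof of Theorem 5.1.* Put $M=n/(m-n+L)$.

**Upper bound.** We have $\rho^*\le n$. For the other term of $\Psi$, apply Theorem 3.5 with $s\le\delta$ and $p=n$.

Suppose first that $m\ge16n$. Take the least $d\ge0$ with $4d+2\ge2\log\kappa/\log(m/n)$. Lemma 3.7(ii) gives $\gamma\le4\sqrt{m/n}\le m/n$. Hence
$$\rho^*\le d\delta+2\delta+1=O\Big(\delta+\frac{L}{\log(2m/n)}\Big).$$

Suppose next that $m<16n$. Use Lemma 3.7(i) with $\varepsilon=\min\{1,1/M\}$. Then $\gamma n-m\le L$. Since $\kappa\ge2$,
$$\rho^*\le\frac{\delta\log(16\kappa)\log(12/\varepsilon)}{2\pi^2}+\frac52\,\delta+L+2=O\big(L\log(2+M)\big).$$
In both cases $\rho^*\le C\Psi$.

**Lower bound.** Put $t=\lfloor\delta/2\rfloor\ge\delta/3$ and $n'=n/(3t)$. We use three families of matrices.

*(a) A diagonal matrix.* Let the first $2t$ diagonal entries be $1,2,\dots,1,2$, and let the others equal 2. The displacement rank is $2t$, so (2.1) gives
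$$\rho^*\ge t. \tag{5.2}$$

*(b) Zeros close to the circle.* Put
$$h=\frac n{20m},\qquad k=\left\lfloor\min\Big\{n',\ \frac{\log\kappa}{2\log(2/h)}\Big\}\right\rfloor.$$
If $k\ge1$, let $\ell=\lfloor n'/k\rfloor\ge n'/(2k)$ and
$$a(z)=\big(1-(1-h)z^\ell\big)^k.$$
Its degree is at most $n'$, and $\max|a|/\min|a|\le(2/h)^k\le\sqrt\kappa$.

Since $h\le1/20$, we have $(1-h)\sin h\ge0.9h$ and $1-(1-h)\cos h\le1.1h$. Therefore $\arg(1-(1-h)e^{ih})\le-\pi/6$, and by symmetry $\varphi$ decreases by at least $k\pi/3$ from $-h/\ell$ to $h/\ell$. On this arc the first term of (5.1) is at least $tk/3$, and the second is at most
$$\frac{mh}{\pi\ell}\le\frac{3tk}{10\pi}<\frac{tk}{10}.$$
Hence $\rho^*\ge tk/5-3t$, which also holds when $k=0$. Since $\log(2/h)\le6\log(2m/n)$, combining this with (5.2) gives
$$\rho^*\ge c_1\min\Big\{n,\ \delta+\frac{L}{\log(2m/n)}\Big\} \tag{5.3}$$
for an absolute $c_1>0$. This is the required bound whenever $M$ is below any fixed constant.

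*(c) A logarithmic phase.* It remains to treat $M\ge M_0$, where $M_0$ is a large absolute constant. Take $\beta=1/10$ in (4.1). For an integer $K$, let $r=1-K^{-1/2}$, and let $a_K$ be the Taylor polynomial of degree $K$ of $g_\beta(rz)$.

The Taylor coefficients of $g_\beta$ are bounded by 2. On the closed disc, therefore,
$$|a_K(z)-g_\beta(rz)|\le2\sqrt K\,e^{-\sqrt K}.$$
Note that $e^{\pi\beta}<\sqrt2$ and $(1+r)/(1-r)\ge\sqrt K$. For all large $K$, it follows that $a_K$ has no zero in the closed disc, and
$$\frac{\max|a_K|}{\min|a_K|}\le\sqrt2,\qquad\arg a_K(1)-\arg a_K(-1)\ge\beta\log K-1.$$

Put $k=\lfloor\log_2\kappa\rfloor$, so that $L/5\le tk\le L$, and put $K=\lfloor M/3\rfloor$. Then $kK\le kn/(3L)\le n'$. Let $\ell=\lfloor n'/(kK)\rfloor\ge n'/(2kK)$ and
$$a(z)=a_K(z^\ell)^k.$$
This polynomial satisfies the hypotheses of Lemma 5.2. On the arc $[0,\pi/\ell]$, the second term of (5.1) is
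$$\frac{m-n}{2\ell}\le\frac{3tkK(m-n)}{n}\le tk.$$
Therefore
$$\rho^*\ge tk\Big(\frac{\beta\log K-1}{\pi}-4\Big)\ge c_2\,L\log(2+M)$$
for an absolute $c_2>0$, provided $M_0$ is large enough. Since $\log(2m/n)\ge\log2$, this and (5.2) give $\rho^*\ge c\Psi$. ∎

**Example 5.3.** Let $0<\eta\le1$ and $m\ge(1+\eta)n$. Then
$$\rho^*=O\big(\delta\log\kappa\,\log(2+1/\eta)\big),$$
independently of $n$.

In particular, take $m=2n$ and cut the factor into two square blocks, which raises the displacement rank by at most 1. This gives
$$R=B_1^*B_1+B_2^*B_2,\qquad\delta\{B_1\},\ \delta\{B_2\}=O(\delta\log\kappa).$$
For fixed $\delta$ and $\kappa$, two squares of bounded displacement rank thus always suffice. By Theorem 4.1, one square does not.

We next consider orthonormal bases.

**Corollary 5.4.** Let $A$ be a $p\times n$ matrix of rank $n$. Let $q\{A\}$ be the least displacement rank of a $p\times n$ matrix whose columns form an orthonormal basis of the range of $A$. Then
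$$\big|q\{A\}-\rho_n\{A^*A\}\big|\le\delta\{A\}.$$
If $A$ has condition number $\kappa$, then $q\{A\}=O\big((1+\delta\{A\})\log(2\kappa)\log(2n)\big)$. On the other hand, there are $2n\times n$ matrices with $\delta\{A\}\le3$ and condition number at most 2 such that
$$q\{A\}\ge\pi^{-2}\log4\,\log n-O(1).$$

*Proof.* A square factor $B$ of $A^*A$ gives the orthonormal basis $AB^{-1}$. An orthonormal basis $Q$ gives the square factor $Q^*A$. Property 2.2 yields the first inequality.

The matrix $A^*A$ has displacement rank at most $2\delta\{A\}$ and condition number $\kappa^2$. Theorem 3.5 and Lemma 3.7(i), with $\varepsilon=1/n$, give the upper bound.

For the last claim, take $T_n(w)$ from Theorem 4.1(ii) with $\kappa=4$, and let $A$ be its factor with $2n$ rows from Example 3.6. ∎

In this last example the orthogonal projector $A(A^*A)^{-1}A^*$ has displacement rank at most 8. So the projector supplied by the Moore–Penrose inverse can have bounded displacement rank while no orthonormal basis of its range does.

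Finally, the upper bound survives rank deficiency.

**Corollary 5.5.** Let $2\le\delta\le n\le m$ and $\kappa\ge2$. Let $R\ne0$ be positive semidefinite of order $n$, with $\delta\{R\}\le\delta$. Suppose that its largest and smallest nonzero eigenvalues have ratio at most $\kappa$. Then $R=B^*B$ for an $m\times n$ matrix $B$ with $\delta\{B\}=O(\Psi)$.

*Proof.* Let $P$ be the orthogonal projector onto $\ker R$. The matrices
$$RZ_nP=-(Z_nR-RZ_n)P\qquad\text{and}\qquad PZ_nR=P(Z_nR-RZ_n)$$
have rank at most $\delta$. Since $R$ is invertible on the range of $I-P$, so do $(I-P)Z_nP$ and $PZ_n(I-P)$. Hence $\delta\{P\}\le2\delta$.

Let $\lambda$ be a nonzero eigenvalue of $R$. The matrix $R+\lambda P$ is positive definite, with condition number at most $\kappa$ and displacement rank at most $\min\{n,3\delta\}$. By Theorem 5.1 it has a factor $B'$ with $\delta\{B'\}=O(\Psi)$. Take $B=B'(I-P)$. ∎

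## 6. Concluding remarks

The closure rules of [4] extend to exact square-root factors at a cost whose order is now known in all four parameters. Unlike those rules, the cost depends on the conditioning and, for square factors, on the size. The lower bounds apply to every factor, and so in particular to the Cholesky factor and the Hermitian square root.

The results have the following limits.

- The factors constructed are complex, and in general not triangular. If $R$ is real, stacking the real and imaginary parts of $B$ gives a real factor with $2m$ rows and displacement rank at most $2\delta\{B\}+2$. Real square factors are not treated.
- The two leading constants in Theorem 4.1 have a ratio tending to 1 as $\kappa\to\infty$. The exact constant for a given $\kappa$ is not determined.
- The construction uses the spectral decomposition of a unitary shift, followed by explicit updates of rank one. Once found, $B$ is applied in $O((1+\delta\{B\})\,m\log m)$ operations. We make no claim about the cost or stability of finding it, and the algorithmic conjectures of [6] are not addressed.
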